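# Approximating Cooperative Cut Energies Everywhere: Direction Matters

Claude

*Autonomous unpublished manuscript*

## Abstract

A cooperative cut energy charges a labeling of $n$ nodes a submodular function of the edges it cuts. We ask how well this energy can be predicted on all labelings at once from polynomially many queries to the edge cost. The answer depends on whether the edges are directed. For undirected graphs of any density, we compute a pairwise model whose square root is within a factor $\sqrt n$ of the energy. We also compute a short list of ordinary graph cut energies whose minimum is within a factor $O(\sqrt n\log n)$, which gives approximation algorithms for inference under side constraints. For directed graphs, every method loses a factor $\Omega(n/\log n)$. Both exponents are optimal.

## 1. Introduction

We study distributions $p(x)\propto\exp(-E_f(x))$ whose energy is a *cooperative cut*,

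$$E_f(x)=f(\delta(x)).$$

Here $x$ labels the $n$ nodes of a structure graph, $\delta(x)$ is the set of edges that $x$ cuts, and $f$ is a nondecreasing submodular function on the $m$ edges. Such energies may have factors of any size and need not be submodular in $x$. Jegelka & Bilmes (2011) showed that the most probable explanation (MPE) can still be approximated within a bounded factor.

A model is rarely used for one minimization only. We may later receive evidence, prescribe the size of a segment, or insist that certain nodes get different labels. It is then useful to replace $E_f$, once and for all, by a simple function that is close to it on every labeling. How close can such a function be?

The standard tool is due to Goemans et al. (2009). It approximates $f$ on all $2^m$ edge sets within a factor $O(\sqrt m\log m)$, and was applied to cooperative cuts by Jegelka & Bilmes (2011; 2017) and Iyer et al. (2013). On dense graphs the factor is $O(n\log n)$. However, binary labelings produce only $2^n$ edge sets, so one may hope for $\sqrt n$. Known lower bounds leave room for this. Those for approximating $f$ everywhere (Goemans et al., 2009; Svitkina & Fleischer, 2008) hide a random edge set, which is not a cut of a dense graph. The bound of Jegelka & Bilmes (2011, Theorem 7) hides a cut, but in a sparse graph, and gives $\sqrt{n/\log n}$.

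Other related work treats special cases or different models. Devanur et al. (2013) approximate symmetric submodular node functions by graph cuts, and Svitkina & Fleischer (2008) find balanced cuts of submodular node functions. Neither covers $E_f$. For label costs, Zhang (2020) approximates the minimum $(s,t)$-cut within $O(n^{2/3})$, and Chandrasekaran et al. (2025) reduce the number of labels while keeping the edges coupled. To our knowledge, the question above has not been considered before.

### 1.1. Surrogate energies

Let $\mathcal G=(\mathcal V,\mathcal E)$ be the structure graph. If $\mathcal G$ is undirected, labels may come from any finite set, and $\delta(x)=\{uv\in\mathcal E: x_u\ne x_v\}$. If $\mathcal G$ is directed, labels are binary, and $\delta(x)=\{(u,v)\in\mathcal E:x_u=1,\ x_v=0\}$. We treat terminals as constraints $x_s=1$, $x_t=0$ on the labeling.

**Definition 1 (Surrogate).** *For $\alpha\ge1$, an $\alpha$-surrogate is a function $\widehat E$ that can be evaluated without access to $f$ and satisfies $E_f(x)\le\widehat E(x)\le\alpha E_f(x)$ for all $x$.*

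We determine the best $\alpha$ attainable with polynomially many queries, up to logarithmic factors. For binary labels the bounds are as follows.

| Structure graph | Upper bound | Lower bound |
|---|---|---|
| undirected | $\sqrt n$ (Theorem 7) | $\Omega(\sqrt{n/\log n})$ (Jegelka & Bilmes, 2011) |
| directed | $n$ (Section 2.2) | $\Omega(n/\log n)$ (Theorem 8) |

For undirected graphs we also give an $O(\sqrt n\log n)$-surrogate made of ordinary graph cuts (Theorem 5). It turns a $\rho$-approximation for a constrained cut problem into an $O(\sqrt{\rho n}\log n)$-approximation for the cooperative version.

The guarantees of Jegelka & Bilmes (2011) are the same for directed and undirected graphs. For surrogates, the two cases differ almost quadratically.

### 1.2. Preliminaries and notation

We assume that $\mathcal G$ is simple and $n\ge2$, and put $L=\lceil\log_2n\rceil$. The function $f$ is normalized, nondecreasing, submodular, and given by a value oracle. Its values are rational, and running times may depend polynomially on their bit length. Edges with $f(e)=0$ never affect the cost, so we delete them. We write $f(A\mid B)=f(A\cup B)-f(B)$.

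Let $P_f^+=\{y\ge0: y(A)\le f(A)\text{ for all }A\subseteq\mathcal E\}$. On nonnegative vectors, the Lovász extension is

$$\tilde f(z)=\max_{y\in P_f^+}y\cdot z .$$

It is nondecreasing, convex and positively homogeneous, and $\tilde f(\chi_A)=f(A)$. The greedy algorithm finds a maximizing $y$ (Edmonds, 1970). Monotonicity and homogeneity give, for $\tau>0$,

$$f(\{e:z_e\ge\tau\})\le\tilde f(z)/\tau. \tag{1}$$

For weights $w$ on unordered node pairs, we write $w(x)=\sum_{\{u,v\}}w_{uv}\mathbf 1[x_u\ne x_v]$. The pairs need not be edges of $\mathcal G$. We use the ellipsoid method in the oracle form of Grötschel et al. (1988).

## 2. Algorithms

In this section $\mathcal G$ is undirected unless stated otherwise. All algorithms are deterministic.

### 2.1. Approximation with ordinary graph cuts

We treat one energy level $\lambda$ at a time.

**Lemma 1.** *Given a rational $\lambda\ge0$ and an integer $\theta\ge1$, we can compute in polynomial time nonnegative weights $w$ on node pairs such that*

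*(a) $E_f(x)\le\theta\lambda+w(x)$ for every labeling $x$;*

*(b) $w(x)\le384\,\lambda nL^2/\theta$ whenever $E_f(x)\le\lambda$.*

For $\lambda=0$ it suffices to give every edge the weight $f(\mathcal E)$. The next three subsections prove the lemma for $\lambda>0$.

#### 2.1.1. Merging inseparable nodes

For a real vector $\pi$ on the nodes, define the seminorm

$$N(\pi)=\tilde f\big((|\pi_u-\pi_v|)_{uv\in\mathcal E}\big).$$

Call two nodes $u,v$ *separable* if some $\pi$ with entries in $[0,1]$ has $\pi_u=1$, $\pi_v=0$ and $N(\pi)\le\lambda$. This is the convex relaxation of Jegelka & Bilmes (2011) with terminals $u,v$. It is a linear program with a separation oracle, so we can test separability in polynomial time.

While some pair is not separable, we merge it into one node and test again in the new graph. All edges are kept, although they may become loops or parallel edges.

Every labeling with $E_f(x)\le\lambda$ is constant on each merged node. Indeed, suppose this holds for the current graph, and $x_u\ne x_v$. The indicator $\pi$ of the nodes labeled $x_u$ has $N(\pi)\le E_f(x)\le\lambda$, so $u$ and $v$ are not merged.

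Let $V$ be the final node set. Every pair in $V$ is separable.

#### 2.1.2. Stars are cheap on average

For $v\in V$ and $C\subseteq V$, the *star* $\delta(v,C)$ is the set of edges between $v$ and $C\setminus\{v\}$. A single star may cost much more than $\lambda$. We show that the average star does not. The first step is a fractional version of the halving argument for teaching sets (see Doliwa et al., 2014).

**Lemma 2.** *For every nonempty $T\subseteq V$ there are $b\in T$ and $\psi\in\mathbb R^V$ such that $N(\psi)\le6\lambda L$ and $\psi_b\ge\psi_v+1/4$ for all $v\in T\setminus\{b\}$.*

*Proof.* Assume $|T|\ge2$ and start with $\psi=0$. The potential

$$\Gamma(\psi)=\sum_{v\in T}4^{\psi_v-\max_T\psi}$$

is always at least 1, and is initially at most $n$. Let $b,b'\in T$ have the largest and second largest values of $\psi$. If $\psi_b-\psi_{b'}\ge1/4$, we stop.

Otherwise let $\pi$ witness that $b,b'$ are separable, and consider $\psi+\pi$ and $\psi+\mathbf 1-\pi$. Each has a maximum over $T$ of at least $\max_T\psi+3/4$. Since $4^z+4^{1-z}\le5$ on $[0,1]$, one of them multiplies $\sum_{v\in T}4^{\psi_v}$ by at most $5/2$. Replace $\psi$ by that vector.

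This step increases $N(\psi)$ by at most $\lambda$ and multiplies $\Gamma$ by at most $\frac52\cdot4^{-3/4}<2^{-1/6}$. Hence there are at most $6L$ steps. □

**Lemma 3.** *Every $C\subseteq V$ satisfies $\sum_{v\in C}f(\delta(v,C))\le96\,\lambda L\,|C|$.*

*Proof.* Apply Lemma 2 repeatedly, removing the node $b$ each time. This orders $C$ as $v_1,\dots,v_k$ and gives vectors $\psi^1,\dots,\psi^k$. The value of $\psi^j$ at $v_j$ exceeds its values on $C_j=\{v_{j+1},\dots,v_k\}$ by at least $1/4$.

Let $D_j$ be the set of edges whose ends differ by at least $1/8$ under $\psi^j$. By (1), $f(D_j)\le\gamma:=48\lambda L$. Moreover, $\delta(v_j,C_j)\subseteq D_j$.

For $i<j$, let $F_{ij}$ be the set of edges between $v_i$ and $v_j$. If $\psi^j(v_i)\le\psi^j(v_j)-1/8$, then $F_{ij}\subseteq D_j$. Otherwise $\delta(v_i,C_j)\subseteq D_j$. In either case,

$$f(F_{ij}\mid D_j)\le f\big(F_{ij}\mid\delta(v_i,C_j)\big).$$

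Since $\delta(v_j,C)\subseteq D_j\cup\bigcup_{i<j}F_{ij}$, submodularity gives

$$f(\delta(v_j,C))\le\gamma+\sum_{i<j}f\big(F_{ij}\mid\delta(v_i,C_j)\big).$$

Now sum over $j$. For fixed $i$ we have $F_{ij}\cup\delta(v_i,C_j)=\delta(v_i,C_{j-1})$, so the terms with $j>i$ telescope to $f(\delta(v_i,C_i))\le\gamma$. The total is at most $2\gamma k$. □

#### 2.1.3. From semimetrics to weights

Let $\mathcal M$ be the polytope of semimetrics $d$ on $V$ with values in $[0,1]$ and

$$\tilde f\big((d_{uv})_{uv\in\mathcal E}\big)\le\lambda.$$

It contains $d_{uv}=\mathbf 1[x_u\ne x_v]$ for every labeling with $E_f(x)\le\lambda$. Put $K=192\,\lambda nL^2/\theta$. We first construct weights for a single $d$, by the ball growing method of Awerbuch (1985).

**Lemma 4.** *Given $d\in\mathcal M$, we can compute in polynomial time nonnegative weights $w$ on pairs of $V$ such that $\langle w,d\rangle\le K$ and (a) holds for all labelings of $V$.*

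*Proof.* Start with $R=V$. While $R\ne\emptyset$, pick a center $c\in R$ and let $B_j=\{v\in R:d_{cv}\le j/\theta\}$. Take the least $j\ge0$ with $|B_{j+1}|\le2|B_j|$. Then $j+1\le L$, because otherwise $|B_L|>2^L\ge n$. Record the cluster $C=B_{j+1}$ and delete $B_j$ from $R$.

The clusters have total size at most $2n$ and radius at most $L/\theta$. Any two nodes at distance at most $1/\theta$ share a cluster, namely the one recorded when the first of them is deleted.

For each cluster $C$ with center $c$ and each $v\in C\setminus\{c\}$, add $f(\delta(v,C))$ to $w_{vc}$. Lemma 3 gives

$$\langle w,d\rangle\le96\lambda L\cdot2n\cdot L/\theta=K.$$

Now let $x$ be a labeling of $V$. By (1), the edges longer than $1/\theta$ have joint cost at most $\theta\lambda$. Any other edge cut by $x$ lies within some cluster $C$. One of its ends $v$ is labeled differently from the center $c$. The edge thus belongs to a star $\delta(v,C)$ whose cost is counted in $w(x)$. Subadditivity of $f$ yields (a). □

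It remains to serve all $d$ with one weight vector. We use duality, as Räcke (2008) does for tree decompositions.

*Proof of Lemma 1.* Let $\mathcal W$ be the finite set of vectors that Lemma 4 can return. Their entries are sums of at most $n$ values of $f$, so they have polynomial bit length. The system

$$d\in\mathcal M,\qquad\langle w,d\rangle\ge2K\quad\text{for all }w\in\mathcal W$$

is infeasible. It has a polynomial-time separation oracle: test $d\in\mathcal M$, and if the test succeeds, call Lemma 4.

The ellipsoid method therefore finds polynomially many vectors $w^1,\dots,w^k\in\mathcal W$ for which the system is already infeasible. By the minimax theorem, some convex combination $w$ of them has $\max_{d\in\mathcal M}\langle w,d\rangle\le2K$. We find it by a linear program in the $k$ coefficients, whose separation problem is linear optimization over $\mathcal M$.

Convex combinations preserve (a). So $w$ satisfies (a) and (b) for labelings of $V$.

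Finally, choose an original node to represent each merged node, and place $w$ on the pairs of representatives. Join every other original node to its representative with weight $f(\mathcal E)$. A labeling that splits a merged node now has $w(x)\ge f(\mathcal E)\ge E_f(x)$, so (a) holds for it. By Section 2.1.1 its energy exceeds $\lambda$, so (b) does not apply to it. □

#### 2.1.4. Approximation factor

Let $\Lambda$ consist of 0 and the numbers $2^jf(e)$ with $e\in\mathcal E$ and $0\le j\le\lceil\log_2m\rceil$. Write $w_\lambda$ for the weights from Lemma 1.

**Theorem 5.** *Let $\mathcal G$ be undirected.*

*(i) For $\theta=\lceil20L\sqrt n\rceil$, the function*

$$\widehat E(x)=\min_{\lambda\in\Lambda}\big(\theta\lambda+w_\lambda(x)\big)$$

*is an $80L\sqrt n$-surrogate, and it can be constructed in polynomial time.*

*(ii) Let $\mathcal X$ be any nonempty family of labelings. Suppose that $\min_{x\in\mathcal X}w(x)$ has a polynomial-time $\rho$-approximation for all nonnegative pair weights $w$. Then $\min_{x\in\mathcal X}E_f(x)$ has a polynomial-time $80L\sqrt{\rho n}$-approximation.*

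*Proof.* If $e$ is a most expensive edge of $\delta(x)$, then $f(e)\le E_f(x)\le mf(e)$. So for every $x$, some $\lambda\in\Lambda$ satisfies $E_f(x)\le\lambda\le2E_f(x)$. For this $\lambda$, for $\rho\ge1$ and for $\theta=\lceil20L\sqrt{\rho n}\rceil$, Lemma 1(b) gives

$$\theta\lambda+\rho\,w_\lambda(x)\le\big(\theta+384\rho nL^2/\theta\big)\lambda\le80L\sqrt{\rho n}\,E_f(x). \tag{2}$$

With $\rho=1$, this inequality and Lemma 1(a) prove (i).

For (ii), run the given algorithm on every $w_\lambda$ and return the labeling of least energy. Let $x^*$ be optimal, choose $\lambda$ for $x^*$ as above, and let $\hat x$ be the labeling found for $w_\lambda$. Then

$$E_f(\hat x)\le\theta\lambda+w_\lambda(\hat x)\le\theta\lambda+\rho\,w_\lambda(x^*),$$

and (2) applies. □

### 2.2. Alternative approximation by one quadratic form

If couplings may have either sign, a single pairwise model suffices and the logarithm disappears.

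On binary labelings, $E_f$ agrees with the seminorm $N$. The theorem of John (1948) therefore shows that a quadratic surrogate with factor $\sqrt n$ exists. The difficulty is to find it. For a general norm given by an oracle, ellipsoidal rounding guarantees a factor of order $n$ (Grötschel et al., 1988). Goemans et al. (2009) do better by using invariance under sign changes of the coordinates, which $N$ lacks.

We replace the constraint that an ellipsoid lie in the unit ball by a stronger constraint that can be checked. The two constraints agree on line segments, and John's argument needs no more than that.

**Lemma 6.** *Let $B\in\mathbb Q^{\mathcal E\times r}$ have rank $r$, and put $\|z\|=\tilde f(|Bz|)$. For $0<\varepsilon\le1$ we can compute in polynomial time a matrix $Q\succ0$ with*

$$\|z\|^2\le z^\top Qz\le(1+\varepsilon)\,r\,\|z\|^2\qquad\text{for all }z\in\mathbb R^r.$$

*Proof.* Let $b_e^\top$ be the rows of $B$. For symmetric $r\times r$ matrices $\Sigma$, define

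$$\Phi(\Sigma)=\tilde f\big((\|\Sigma b_e\|)_{e\in\mathcal E}\big).$$

This is a mixed norm of $B\Sigma B^\top$, of the kind named after Hille and Tamarkin in operator theory. By homogeneity,

$$\Phi(zz^\top)=\|z\|^2. \tag{3}$$

The value of $\Phi$ and a subgradient take $m+1$ runs of the greedy algorithm. The ratio of $\Phi(\Sigma)$ to the largest absolute entry of $B\Sigma B^\top$ lies between $(\min_ef(e))^2$ and $f(\mathcal E)^2$. So the convex set $\{\Sigma\succeq0:\Phi(\Sigma)\le1\}$ has a separation oracle, and it has inner and outer radii of polynomial bit length.

Put $u=\varepsilon/4$. The ellipsoid method finds $\Sigma\succ0$ in this set that maximizes $\log\det\Sigma$ up to an additive error $u^2$. Let $Q=\Sigma^{-1}$.

For the left inequality, fix $z$. Choose $y\in P_f^+$ and signs $\sigma_e$ such that $g=\sum_e\sigma_ey_eb_e$ satisfies $g^\top z=\|z\|$. Then $|g^\top z'|\le\|z'\|$ for all $z'$, and so

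$$g^\top\Sigma g=\sum_e\sigma_ey_e\,g^\top\Sigma b_e\le\sum_ey_e\|\Sigma b_e\|\le\Phi(\Sigma)\le1.$$

By Cauchy–Schwarz, $\|z\|^2\le(g^\top\Sigma g)(z^\top Qz)\le z^\top Qz$.

For the right inequality, let $\|z\|=1$ and $t=u/r$. By (3), the matrix $(\Sigma+tzz^\top)/(1+t)$ is feasible. Comparing determinants gives

$$1+t\,z^\top Qz\le e^{u^2}(1+t)^r\le e^{u+u^2}\le1+u+4u^2.$$

Thus $z^\top Qz\le(1+4u)r$. □

**Theorem 7.** *If $\mathcal G$ is undirected, we can compute in polynomial time real pair weights $J$ such that $\sqrt{J(x)}$ is a $\sqrt n$-surrogate on binary labelings. For any number of labels, $\sqrt{2J(x)}$ is a $2\sqrt n$-surrogate.*

*Proof.* Choose a root in each connected component. Let $B$ be the signed incidence matrix without the root columns. It has full column rank $r\le n-1$. For real $x$, let $z_v$ be $x_v$ minus the value at the root of $v$. If $x$ is binary, then $\|z\|=E_f(x)$.

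Apply Lemma 6 with $\varepsilon=1/n$. As a quadratic form in $x$, the function $z^\top Qz$ is invariant under adding a constant to all entries. It can therefore be written as $\sum_{\{u,v\}}J_{uv}(x_u-x_v)^2$. The first claim follows because $(1+1/n)(n-1)<n$.

For a general labeling $x$, map each label to an independent fair bit, and call the resulting labeling $x'$. Then $J(x)=2\,\mathbb E[J(x')]$. Monotonicity gives $E_f(x')\le E_f(x)$, and convexity of $\tilde f$ gives $\mathbb E[E_f(x')]\ge E_f(x)/2$. Hence $E_f(x)^2\le2J(x)\le4nE_f(x)^2$. □

For a directed graph, we apply Lemma 6 with $B=I$, $z=\chi_{\delta(x)}$ and $\varepsilon=1/n$. Since $m\le n(n-1)$, the result is an $n$-surrogate.

### 2.3. Discussion

Theorem 5(ii) gives the following factors for cooperative costs on undirected graphs.

- **Multiway cut:** $O(\sqrt n\log n)$, using Dahlhaus et al. (1994). This is MPE in a cooperative Potts model with one terminal per label.
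- **Multicut with $k\ge2$ pairs:** $O(\sqrt{n\log k}\,\log n)$, using Garg et al. (1996).
- **Minimum bisection:** $O(\sqrt n\log^{3/2}n)$, using Räcke (2008).

The corresponding reduction through Goemans et al. (2009) loses $O(\sqrt{\rho m}\log m)$.

Both of our surrogates may put weight on pairs that are not edges. To see why this helps, take $K_{k,k}$ and let $f(A)$ count the left nodes that $A$ touches. Cutting off a left node costs 1, and cutting off a right node costs $k$. Under any edge weights $w$, some left star weighs at least as much as some right star. So every surrogate that is a nondecreasing function of $w(\delta(x))$ has $\alpha\ge k=n/2$. In particular, no better choice of edge weights can bring the square root approximation of Goemans et al. down to $\sqrt n$.

Among surrogates of the form $\sqrt{J(x)}$, the factor in Theorem 7 is within 2 of optimal. Take any connected graph and $f(A)=\min\{1,|A|\}$. Each single-node cut forces $\sum_uJ_{uv}\ge1$. A uniformly random binary labeling then has $\mathbb E[J(x)]\ge n/4$, although its energy is at most 1.

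Lemma 6 uses only that $\tilde f(|\cdot|)$ is a monotone norm with computable subgradients. It therefore attains John's bound, up to $1+\varepsilon$, on every subspace of such a normed space.

Our algorithms rely on the ellipsoid method, and we have not evaluated them empirically. We also leave open the logarithmic gaps between the upper and lower bounds.

## 3. Hardness

A surrogate can be minimized without further queries. The information-theoretic bound of Jegelka & Bilmes (2011, Theorem 7) therefore rules out $o(\sqrt{n/\log n})$-surrogates, already on undirected parallel paths. For directed graphs we prove a much larger bound. It does not restrict the running time or the form of the surrogate.

**Theorem 8.** *There is a constant $c>0$ such that for all $q\ge n\ge4$, some directed structure graph on $n$ nodes has the following property. If a randomized algorithm makes at most $q$ queries and, for every $f$, returns an $\alpha$-surrogate with probability at least $2/3$, then*

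$$\alpha\ge c\,n/\log q.$$

*The same bound holds for $\alpha$-approximate MPE subject to two cardinality constraints.*

The graph has $k=\lfloor(n-2)/2\rfloor$ left nodes, $k$ right nodes, and all edges from left to right. The remaining nodes, including the terminals, are isolated. We identify the edges with $[k]\times[k]$. A labeling cuts the rectangle $S\times T$, where $S$ is the set of left nodes labeled 1 and $T$ is the set of right nodes labeled 0.

Like the earlier lower bounds, the proof makes a random set cheap without affecting typical queries. A rectangle is harder to hide than an unstructured set, because a query may concentrate on a few rows or columns. To defeat both kinds of query, we use a tensor product of two uniform matroids (see Bérczi et al., 2025, for matroid products) and hide a set of low rank in each factor. We represent matroid elements by subspaces of growing dimension, which makes an exact rank formula available.

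### 3.1. The cost functions

Fix integers $1\le\beta<r\le k$. For $S\subseteq[k]$, an *$S$-frame of order $d$* is a tuple $A=(A_1,\dots,A_k)$ of real $rd\times d$ matrices. We view each $A_i$ as a stack of $r$ square blocks, and require the last $r-\beta$ blocks to vanish when $i\in S$.

For frames $A,B$ of orders $d,d'$ and an edge set $F$, put

$$g_{A,B}(F)=\frac1{dd'}\dim\sum_{(i,j)\in F}\operatorname{im}A_i\otimes\operatorname{im}B_j .$$

Let $g_{S,T}(F)$ be the supremum of $g_{A,B}(F)$ over all $S$-frames $A$ and $T$-frames $B$, of all orders. Write $g=g_{\emptyset,\emptyset}$.

**Lemma 9.** *The function $g_{S,T}$ is normalized, nondecreasing and submodular. It satisfies $g_{S,T}\le g$ and $g_{S,T}(S\times T)\le\beta^2$. If $|S|,|T|\ge r$, then $g(S\times T)=r^2$.*

*Proof.* Each $g_{A,B}$ is normalized, nondecreasing, submodular and at most $r^2$. Replacing every $A_i$ by $A_i\otimes I_a$ multiplies the order by $a$ and leaves $g_{A,B}$ unchanged, and likewise for $B$. So any finitely many pairs of frames can be brought to common orders.

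For fixed orders, $dd'g_{A,B}(F)$ is the rank of a matrix whose entries are polynomials in the free entries of $A$ and $B$. A generic pair thus maximizes it for all $F$ simultaneously. It follows that $g_{S,T}$ is a pointwise limit of functions $g_{A,B}$, which proves the first claim.

Every $S$-frame is an $\emptyset$-frame, so $g_{S,T}\le g$. For $i\in S$, the spaces $\operatorname{im}A_i$ lie in a common space of dimension $\beta d$, and similarly for $T$. This gives $g_{S,T}(S\times T)\le\beta^2$. For the last claim, take $\emptyset$-frames of order one whose vectors indexed by $S$, and by $T$, span $\mathbb R^r$. □

### 3.2. Sampling subspaces

Call subspaces $U_1,\dots,U_k\subseteq\mathbb R^D$ *sparse* if

$$\sum_i\dim(U_i\cap W)\le r\dim W\qquad\text{for every subspace }W. \tag{4}$$

The next lemma is a variant of the isotropic position from the theory of Brascamp–Lieb inequalities (Barthe, 1998; Bennett et al., 2008). We prove the form that we need.

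**Lemma 10.** *Let $U_1,\dots,U_k$ be sparse and $\varepsilon>0$. After an invertible linear map is applied to $\mathbb R^D$, the orthogonal projections $P_i$ onto the $U_i$ satisfy $\sum_iP_i\preceq(r+\varepsilon)I$.*

*Proof.* Discard zero subspaces, and let the columns of $Y_i$ be a basis of $U_i$. On the set $0\prec M\preceq I$, consider

$$\phi(M)=\sum_i\log\det(Y_i^\top MY_i)-(r+\varepsilon)\log\det M.$$

We first show that $\phi$ attains its infimum. Take a minimizing sequence, and denote the eigenvalues of a member by $\mu_1\ge\dots\ge\mu_D$, with $\mu_0=1$. Passing to a subsequence, we may assume that the corresponding orthonormal eigenbases converge to a basis $o_1,\dots,o_D$. Put

$$W_l=\operatorname{span}(o_l,\dots,o_D),\qquad H_i=\{l:U_i\cap W_l\ne U_i\cap W_{l+1}\},$$

where $W_{D+1}=0$. In the limit basis, $H_i$ is the set of pivot rows in a column echelon form of $Y_i$. The minor on these rows is nonzero, and so it stays bounded away from zero far along the sequence. There, the Cauchy–Binet formula gives

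$$\log\det(Y_i^\top MY_i)\ge\sum_{l\in H_i}\log\mu_l-C$$

for a constant $C$. With $a_l=\log(\mu_{l-1}/\mu_l)\ge0$, condition (4) yields

$$\sum_i\sum_{l\in H_i}\log\mu_l=-\sum_la_l\sum_i\dim(U_i\cap W_l)\ge-r\sum_la_l\dim W_l=r\log\det M.$$

Hence $\phi(M)\ge-kC-\varepsilon\log\det M$ along the tail of the sequence. The determinants therefore stay bounded away from zero, and a subsequence converges to a minimizer $M\succ0$.

For every vector $v$, the direction $-vv^\top$ is feasible at $M$. The derivative of $\phi$ in that direction is nonnegative, which means that

$$\sum_iY_i(Y_i^\top MY_i)^{-1}Y_i^\top\preceq(r+\varepsilon)M^{-1}.$$

Multiply by $M^{1/2}$ on both sides. The summands become the orthogonal projections onto the spaces $M^{1/2}U_i$. □

We now use two published results.

**Non-commutative rank** (Fortin & Reutenauer, 2004; Ivanyos et al., 2018). Let $\mathcal B$ be a linear space of linear maps $X\to Y$ between finite-dimensional real spaces. For a subspace $Z\subseteq X$, let $\mathcal B(Z)$ be the span of its images under these maps. Then

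$$\sup_{d\ge1}\ \frac1d\max_{M\in\mathbb R^{d\times d}\otimes\mathcal B}\operatorname{rank}M=\dim X-\max_{Z\subseteq X}\big(\dim Z-\dim\mathcal B(Z)\big). \tag{5}$$

The usual statement has $\dim X=\dim Y$. Padding with zeros gives the general case.

**Matrix moment generating functions** (Tropp, 2012, Lemma 3.4). Independent bounded random symmetric matrices $X_i$ satisfy

$$\mathbb E\operatorname{tr}\exp\Big(\sum_iX_i\Big)\le\operatorname{tr}\exp\Big(\sum_i\log\mathbb E\,e^{X_i}\Big). \tag{6}$$

**Lemma 11.** *For any subspaces $U_1,\dots,U_k\subseteq\mathbb R^D$, define*

$$\nu(S)=\sup_A\ \frac1d\dim\sum_i\operatorname{im}A_i\otimes U_i,$$

*where $A$ ranges over $S$-frames of all orders $d$. Let $S$ contain each index independently with probability $p\le\beta/(4r)$. Then $\mathbb E[\nu(S)]\ge\nu(\emptyset)-De^{-\beta/2}$.*

*Proof.* We first reduce to sparse subspaces. Among the sparse families with $U_i'\subseteq U_i$, choose one of maximum total dimension $\kappa$. Call $W$ *tight* if (4) holds with equality for this family. The left side of (4) is supermodular in $W$ and the right side is modular. So sums of tight subspaces are tight, and there is a largest tight subspace $W_0$.

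Suppose that some $u\in U_i$ lies outside $U_i'+W_0$. Adding $u$ to $U_i'$ raises the left side of (4) by at most one, and only when $u\in U_i'+W$. This does not happen for any tight $W$. The enlarged family would be sparse, contradicting maximality.

Thus $U_i\subseteq U_i'+W_0$ for all $i$. Counting dimensions in $\mathbb R^{rd}\otimes W_0$ and in the quotient by it gives

$$\nu(\emptyset)\le r\dim W_0+\sum_i\big(\dim U_i'-\dim(U_i'\cap W_0)\big)=\kappa.$$

Replacing $U_i$ by $U_i'$ cannot increase $\nu(S)$. It therefore suffices to show that $\mathbb E[\nu(S)]\ge\kappa-De^{-\beta/2}$ when the $U_i$ are sparse and have total dimension $\kappa$. Fix $0<\varepsilon\le0.1$. Invertible maps of $\mathbb R^D$ preserve $\nu$, so by Lemma 10 we may assume $\sum_iP_i\preceq(r+\varepsilon)I$.

Next we apply (5) with $X=\bigoplus_iU_i$ and $Y=(\mathbb R^D)^r$. Let $\mathcal B$ consist of the maps

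$$(u_i)_i\mapsto\Big(\sum_ia_{\ell i}u_i\Big)_{\ell=1,\dots,r},\qquad a_{\ell i}=0\ \text{ for }i\in S,\ \ell>\beta.$$

An element of $\mathbb R^{d\times d}\otimes\mathcal B$ replaces the scalars $a_{\ell i}$ by $d\times d$ blocks. These blocks form an $S$-frame $A$, and the image of the map is $\sum_i\operatorname{im}A_i\otimes U_i$. So the left side of (5) equals $\nu(S)$.

To bound the right side, let $Z\subseteq X$ have projections $Z_i\subseteq U_i$. Put $W=\sum_iZ_i$ and $W'=\sum_{i\notin S}Z_i$. Then $\mathcal B(Z)=W^\beta\times(W')^{r-\beta}$. Let $\Pi'$ be the orthogonal projection onto $W'$, and $\Pi''$ the one onto the orthogonal complement of $W'$ in $W$. We have

$$\dim\mathcal B(Z)=r\operatorname{tr}\Pi'+\beta\operatorname{tr}\Pi''.$$

The trace of a product of two orthogonal projections is at least the dimension of the intersection of their ranges. Hence $\dim Z_i\le\operatorname{tr}(P_i\Pi')$ for $i\notin S$, and $\dim Z_i\le\operatorname{tr}(P_i(\Pi'+\Pi''))$ for $i\in S$. With $P_S=\sum_{i\in S}P_i$, summing gives

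$$\dim Z\le(r+\varepsilon)\operatorname{tr}\Pi'+\operatorname{tr}(P_S\Pi'').$$

Consequently,

$$\dim Z-\dim\mathcal B(Z)\le\varepsilon D+\operatorname{tr}\big((P_S-\beta I)\Pi''\big)\le\varepsilon D+\operatorname{tr}\exp(P_S-\beta I).$$

The last expression does not depend on $Z$, so (5) yields

$$\nu(S)\ge\kappa-\varepsilon D-\operatorname{tr}\exp(P_S-\beta I).$$

Finally, take $X_i=\mathbf 1[i\in S]P_i$ in (6). We have $\log\mathbb E\,e^{X_i}=\log(1+(e-1)p)\,P_i\preceq(e-1)pP_i$. Therefore

$$\mathbb E\operatorname{tr}\exp(P_S-\beta I)\le D\exp\big((e-1)p(r+\varepsilon)-\beta\big)\le De^{-\beta/2}.$$

Letting $\varepsilon\to0$ completes the proof. □

### 3.3. Indistinguishability

*Proof of Theorem 8.* Set

$$\beta=\lceil14\ln q\rceil,\qquad r=\big\lfloor\sqrt{k\beta/8}\big\rfloor,\qquad p=2r/k.$$

We may assume $k\ge100\beta$, since otherwise the theorem is trivial for small $c$. Then $q\ge200$, $3\beta\le r\le k/2$ and $p\le\beta/(4r)$. Draw $S$ and $T$ independently, each containing every index independently with probability $p$. By a Chernoff bound, $|S|,|T|\ge r$ except with probability at most $2e^{-r/4}<0.01$.

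Fix an edge set $F$, a set $T$, and a $T$-frame $B$ of order $d'$. Apply Lemma 11 with $D=rd'$ and $U_i=\sum_{j:(i,j)\in F}\operatorname{im}B_j$. Since $g_{S,T}(F)\ge\nu(S)/d'$, we obtain

$$\mathbb E_S[g_{S,T}(F)]\ge\nu(\emptyset)/d'-re^{-\beta/2}.$$

The supremum of $\nu(\emptyset)/d'$ over $B$ is $g_{\emptyset,T}(F)$. Exchanging the two sides of the graph gives $\mathbb E_T[g_{\emptyset,T}(F)]\ge g(F)-re^{-\beta/2}$ in the same way. Together,

$$\mathbb E\big[g(F)-g_{S,T}(F)\big]\le2re^{-\beta/2}. \tag{7}$$

An exact oracle could reveal even a tiny difference, so we must turn (7) into equality with high probability. Let $m=k^2$ and $\tau=m^{-2}$, and let $\lfloor\cdot\rfloor_\tau$ round down to a multiple of $\tau$. Define

$$\sigma(F)=2\tau|F|(2m-|F|),\qquad h=\lfloor g\rfloor_\tau+\sigma,\qquad f_{S,T}=\big\lfloor\min\{g,\ g_{S,T}+\tau\}\big\rfloor_\tau+\sigma .$$

The function $\sigma$ takes values in $[0,2]$, and each of its marginal costs is at least $2\tau$. For distinct edges $a,b\notin F$,

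$$\sigma(F\cup\{a\})+\sigma(F\cup\{b\})-\sigma(F\cup\{a,b\})-\sigma(F)=4\tau.$$

The functions $h$ and $f_{S,T}$ differ pointwise by at most $\tau$ from $g+\sigma$ and $g_{S,T}+\sigma$, respectively. Hence both are nondecreasing and submodular. They are also normalized and rational. By (7) and Markov's inequality, every fixed $F$ satisfies

$$\Pr\big[f_{S,T}(F)\ne h(F)\big]\le2re^{-\beta/2}/\tau\le2k^5q^{-7}\le2q^{-2}. \tag{8}$$

Run the algorithm on $h$ and on $f_{S,T}$ with the same random bits. Its queries on $h$ are independent of $(S,T)$. By (8), the two runs coincide except with probability at most $2/q\le0.01$.

So with positive probability the runs coincide, both succeed, and $|S|,|T|\ge r$. Let $\widehat E$ be their common output, and let $x$ cut $S\times T$. Lemma 9 gives

$$r^2\le h(S\times T)\le\widehat E(x)\le\alpha f_{S,T}(S\times T)\le\alpha(\beta^2+3).$$

Therefore $\alpha\ge k/(32\beta)=\Omega(n/\log q)$.

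For constrained MPE, require at least $r$ left nodes labeled 1 and at least $r$ right nodes labeled 0. Every feasible labeling costs at least $r^2$ under $h$. Count the cut of the returned labeling as one more query. By (8), except with probability at most $4/q$, the labeling returned on $f_{S,T}$ has the same cost under $f_{S,T}$ as under $h$. With probability at least $0.99$, the labeling that cuts $S\times T$ is feasible, and it costs at most $\beta^2+3$. The same bound on $\alpha$ follows. □
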